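# Sharper Cutoffs for Unconditional Randomization Tests under Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairwise imputation-based randomization test (PIRT) of Zhong (2024) attains level $\alpha$ by rejecting when its *p*-value is at most $\alpha/2$. This paper shows that the same *p*-value can be compared with a larger cutoff, sometimes far larger than $\alpha$, in finite samples and for all potential outcomes satisfying the null. The cutoff depends on the revealment $\delta\le1$, the largest probability that a comparison looks at a given part of the observed assignment. On any network, the cutoff $1/2-\sqrt{\delta\log(1/\alpha)/2}$ is valid, and its distance from $1/2$ has the optimal order in $\delta$. With independent blocks, $\alpha/2$ can be increased for every $\delta<1$, and the best cutoff lies between $\alpha^\delta/e$ and $\alpha^\delta/2$. If each of $N$ units is imputable with a small probability $q$ and $\delta$ is of order $q$, the detectable effect in a Gaussian model with overlap falls from $(Nq^2)^{-1/2}$ to the optimal order $(Nq)^{-1/2}$.

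## 1 Introduction

A researcher who asks whether a policy spills over beyond some distance must rely on the units that lie at least that far from every treated unit. These are the units whose outcomes are imputable under the null hypothesis. They change with the assignment, and in a dense network they are scarce.

The PIRT of Zhong (2024) handles the changing set of units by comparing the observed assignment with one fresh draw at a time, using the units imputable under both. Its *p*-value $p$ is the probability that the observed assignment loses. Theorem 1 of that paper bounds $\Pr(p\le t)$ by $2t$, which leads to the cutoff $\alpha/2$. Zhong's simulations suggest that this cutoff can be very cautious.

In this paper, I show that scarcity of imputable units yields much stronger bounds. Each fresh draw looks at the observed assignment only near its own imputable units. The *p*-value is therefore an average of comparisons that see different parts of the experiment. If each part is seen with probability at most $\delta$, this average concentrates around $1/2$ like a mean of $1/\delta$ independent terms.

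There are two size bounds. For $t<1/2$, Theorem 1 gives, on any network,

$$\Pr(p\le t)\le\min\{2t,\ e^{-\psi(t)/\delta}\},\qquad \psi(t)=\log2+t\log t+(1-t)\log(1-t).$$

When the experiment consists of independent blocks, Theorem 2 gives

$$\Pr(p\le t)\le(et)^{1/\delta},$$

together with refinements that reduce to $2t$ at $\delta=1$. At the 5% level, the cutoff rises from $0.025$ to $0.105$ for independent blocks with $\delta=1/2$. It rises to $0.233$ on any network with $\delta=0.05$. The statistic and the resampling are unchanged, and $\delta$ can be bounded before outcomes are collected.

Theorem 3 shows that these cutoffs are close to the best possible. Theorem 4 shows that they improve the rate at which effects can be detected, whereas removing the factor of two would leave that rate unchanged. There is no gain when $\delta=1$, which is essentially the case when almost every unit is imputable.

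**Literature Review.** The factor of two comes from a tournament argument used for jackknife+ and for permutation tests in regression (Barber et al., 2021; Guan, 2023). It cannot be removed from that argument in general (Angelopoulos et al., 2024), and it also appears in Monte Carlo testing without joint exchangeability (Barber and Ramdas, 2026). Gasparin (2026) shows that jackknife+ comparisons give $p^*$-values in the sense of Wang (2024), which allows random cutoffs between $0$ and $2\alpha$. Liu and Zhong (2026) and Liu et al. (2026) extend PIRT to switchback experiments and monotone nulls. To my knowledge, cutoffs that grow as imputability falls have not been established before.

The analytic tool is the generalized Hölder inequality of Finner (1992), the functional form of Shearer's entropy inequality (Chung et al., 1986). Its extension to permutations is due to Carlen et al. (2006) and Barthe et al. (2011). The exact bound in Theorem 1 is a weighted read-$k$ tail bound, as in Gavinsky et al. (2015), and its Monte Carlo version resembles bounds for incomplete U-statistics (Maurer, 2022). The term revealment comes from Schramm and Steif (2010). Parts of Theorem 2 use the block averaging of Hoeffding (1963) and the convex-order method of Rubin-Delanchy et al. (2019), who obtain the constant 6 below for independent mid-*p*-values. My contribution is to find this structure in PIRT, combine it with the tournament argument, and determine its limits and its effect on power.

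Conditional randomization tests take another route, by changing the reference distribution (Aronow, 2012; Athey et al., 2018; Basse et al., 2019; Puelz et al., 2022). I do not claim that the recalibrated PIRT dominates them.

Section 2 defines revealment. Section 3 gives the cutoffs and their sharpness, and Section 4 compares power. Section 5 concludes. All proofs are in the appendix.

## 2 Setup and the Pairwise *p*-value

There are $N$ units with proximity matrix $G$ and fixed potential outcomes $Y(d)\in\mathbb R^N$. The observed assignment $D^{obs}$ and a reference assignment $D$ are independent draws from a known design $P$ on $\{0,1\}^N$. All assignments below belong to the support of $P$.

### 2.1 Partially Sharp Nulls and Pairwise Comparisons

I use the framework of Zhong (2024). Given sets of assignments $\mathcal D_i$, the partially sharp null is

$$H_0:\quad Y_i(d)=Y_i(d')\quad\text{for all } i \text{ and all } d,d'\in\mathcal D_i.$$

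The *distance hypothesis* takes $\mathcal D_i=\mathcal D_i(\epsilon_s)$, the assignments that treat no unit $j$ with $G_{i,j}\le\epsilon_s$. Write $\mathbb I(d)=\{i:d\in\mathcal D_i\}$ for the imputable units and $q_i=\Pr(i\in\mathbb I(D))$. A statistic $T(Y,d,d')\in\mathbb R\cup\{\infty\}$ is *pairwise imputable* if it uses $Y$ only on $\mathbb I(d)\cap\mathbb I(d')$.

**Definition 1 (Pairwise *p*-value).** For a pairwise imputable $T$, let $H(d,d')$ equal $1$, $1/2$ or $0$ according to whether $T(Y(d),d',d)$ is greater than, equal to or less than $T(Y(d),d,d')$. Set

$$p=\mathbb E[H(D^{obs},D)\mid D^{obs}],\qquad \hat p=\frac1R\sum_{r=1}^R H(D^{obs},D^r),$$

where $D^1,\dots,D^R$ are further independent draws from $P$.

Ties count one half, an option that Zhong mentions. The default *p*-value in that paper counts ties in full and is at least $p$. Its Monte Carlo estimate is at least $\hat p$. Size bounds for $p$ and $\hat p$ therefore apply to those versions as well.

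Under $H_0$, the outcomes $Y(d)$ and $Y(d')$ agree on the units used by $T$, so

$$H(d,d')+H(d',d)=1.\tag{1}$$

### 2.2 Designs and Revealment

**Definition 2 (Blocks, strata and moves).** Partition the units whose treatment is random into *blocks*, and encode the treatments in block $b$ by a label $X_b$. Group the blocks into independently randomized *strata*. Each stratum is either a single block with an arbitrary label distribution, or several blocks that receive a uniformly random permutation of a fixed list of labels. A *move* is a single-block stratum or a pair of distinct blocks in one stratum.

Bernoulli, complete, stratified, matched-pair and cluster randomization all have this form. Any other design has it too, with a single block. I identify an assignment $d$ with its label vector $x$.

**Definition 3 (Window and revealment).** A *window* assigns to each $d'$ a set of blocks $S(d')$ such that, for every outcome schedule satisfying $H_0$, the function $H(\cdot,d')$ depends only on the labels in $S(d')$. Its *revealment* is

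$$\max_{\text{moves }M}\ \Pr\{S(D)\cap M\ne\emptyset\}.$$

Throughout, $\delta\in(0,1]$ is an upper bound on the revealment of some window.

The set of all blocks is always a window, so $\delta=1$ is always allowed. The usual statistics have smaller windows. For the distance hypothesis, fix $\epsilon_c\ge\epsilon_s$ and a set $\mathcal U$ of units to be analyzed, possibly all of them. Put

$$W_i=\{j:G_{i,j}\le\epsilon_c\},\qquad J=\mathcal U\cap\mathbb I(d)\cap\mathbb I(d').$$

Call $T$ *local* if it is a function of $J$ and $(Y_i,d_{W_i},d'_{W_i})_{i\in J}$.

The main example is Zhong's difference in means. Let $v_i(d)=1\{d\in\mathcal D_i(\epsilon_s)\setminus\mathcal D_i(\epsilon_c)\}$. The statistic is the mean outcome of the *neighbors* $\{i\in J:v_i(d)=1\}$ minus that of the *controls* $\{i\in J:v_i(d)=0\}$. I set it to $\infty$ if either group is empty. Rank statistics and regression coefficients computed on $J$ from these exposures are also local.

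**Proposition 1.** *For a local statistic, the blocks that meet $\bigcup_{i\in\mathcal U\cap\mathbb I(d')}W_i$ form a window. Under a Bernoulli design with one unit per block, its revealment is at most*

$$\max_j\sum_{i\in\mathcal U:\ j\in W_i}q_i.$$

*Under complete or stratified randomization of units, it is at most twice this quantity.*

For instance, take a $k$-regular network with Bernoulli($\pi$) treatment, $\epsilon_s=1$ and $\epsilon_c=2$. The revealment is at most $(k^2+1)(1-\pi)^{k+1}$, which tends to zero exponentially as the network becomes denser.

**Running Example.** There are $n$ pairs of street segments, at distance 1 within a pair and 2 across pairs. Let $\epsilon_s=0$ and $\epsilon_c=1$. One segment per pair is surveyed, and these form $\mathcal U$. Treatments are independent. A surveyed segment is untreated with probability $q$, and its partner is treated with probability $\pi$. With pairs as blocks, the window consists of the pairs whose surveyed segment is untreated. Hence $\delta=q$.

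## 3 The Recalibrated PIRT

### 3.1 General Networks

**Theorem 1.** *Suppose $H_0$ holds and the revealment is at most $\delta$. For every $t\in[0,1/2)$ and $R\ge1$,*

$$\Pr(p\le t)\le\min\Big\{2t,\ \exp\Big(-\frac{\psi(t)}{\delta}\Big)\Big\},\qquad \Pr(\hat p\le t)\le\exp\Big(-\frac{\psi(t)}{\delta+1/R}\Big).$$

*In particular, for every $\alpha\in(0,1)$, the following rejection rule has level $\alpha$:*

$$p\le\max\Big\{\frac\alpha2,\ \frac12-\sqrt{\frac{\delta\log(1/\alpha)}2}\Big\}.\tag{2}$$

The bound $2t$ is Zhong's. Rule (2) uses $\psi(t)\ge2(1/2-t)^2$, and solving $\psi(t)=\delta\log(1/\alpha)$ gives a larger cutoff. At $\alpha=0.05$, that solution exceeds $\alpha/2$ when $\delta\le0.19$ and exceeds $\alpha$ when $\delta\le0.16$. Simulation error is covered exactly by adding $1/R$ to $\delta$ in the exponential bound.

### 3.2 Independent Blocks

The exponential bound in Theorem 1 uses (1) only to find the mean of $p$. With independent blocks, (1) can be used within every set of blocks that a comparison reads.

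**Definition 4 (Independent blocks).** An experiment has *independent blocks with parameter $\delta$* if every stratum is a single block and the following holds. Each block has a set $O_b$ of *open* labels, with $\Pr(X_b\in O_b)\le\delta$, and under $H_0$ the comparison $H(d,d')$ is a function of

$$C=\{b:x_b\in O_b,\ x'_b\in O_b\}\quad\text{and}\quad(x_C,x'_C).$$

The open blocks then form a window with revealment at most $\delta$. Every design and statistic meets this definition with $\delta=1$, by taking one block that is always open.

A local statistic meets it when blocks are randomized independently and each $W_i$, $i\in\mathcal U$, meets at most one block. A block is then open when some unit of $\mathcal U$ whose neighborhood meets it is imputable. This covers households and villages. It also covers any network under a Bernoulli design, once a partition is chosen and $\mathcal U$ is restricted to units whose neighborhoods stay within one cell.

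Define three cutoffs. With $\beta=(1-\delta)\log(1/\alpha)$ and $m=\lfloor1/\delta\rfloor$, let

$$c_1(\alpha)=\begin{cases}\dfrac\alpha2(1+\beta^2),&\beta\le1,\\[4pt] \alpha^\delta/e,&\beta\ge1,\end{cases}\qquad c_2(\alpha)=\frac{(m!\,\alpha)^{1/m}}{m+1},\qquad c_3(\alpha)=\frac12-\sqrt{\frac{\delta\log(1/\alpha)}6}.$$

**Theorem 2.** *Suppose $H_0$ holds and the experiment has independent blocks with parameter $\delta$. For every $\alpha\in(0,1)$,*

$$\Pr\big(p\le\max\{c_1(\alpha),c_2(\alpha),c_3(\alpha)\}\big)\le\alpha.$$

*Moreover, for every $t>0$,*

$$\Pr(p\le t)\le\min\Big\{(et)^{1/\delta},\ \frac{(m+1)^m}{m!}\,t^m\Big\}.\tag{3}$$

*Bound (3) also holds with $p$ replaced by $(R_0+\lceil1/\delta\rceil)/(R+\lceil1/\delta\rceil)$, where $R_0$ is the number of the $R$ simulated comparisons that $D^{obs}$ loses, with ties settled by fair coins.*

At $\delta=1$, both $c_1$ and $c_2$ equal $\alpha/2$. For every $\delta<1$, the cutoff $c_1$ is strictly larger than $\alpha/2$. It exceeds $\alpha$ as soon as $\delta<1-1/\log(1/\alpha)$.

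**Running Example Continued.** If all treatments are fair coin flips, then $\delta=1/2$ and $\Pr(p\le t)\le9t^2/2$. This holds for every $n$, every local statistic and every null outcome schedule. The original 5% test thus has size below 0.3%.

### 3.3 Sharpness of the Cutoffs

Let $c^{net}(\alpha,\delta)$ be the supremum of the cutoffs for $p$ that have level $\alpha$ in every experiment with revealment at most $\delta$. Define $c^{ind}(\alpha,\delta)$ in the same way for independent blocks with parameter $\delta$. Then $c^{net}\le c^{ind}$. Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Let $\alpha\in(0,1/2)$ and $\delta\in(0,1]$.*

*(a) $c^{ind}(\alpha,\delta)\le\alpha^\delta/2$.*

*(b) $c^{ind}(\alpha,\delta)\le\Phi\big(-z_\alpha\sqrt{\delta/(2-\delta)}\big)$.*

*(c) If $\alpha<(\delta/4)^k$, where $k=\lceil(4/\delta)\log(2/\delta)\rceil$, then $c^{net}(\alpha,\delta)=\alpha/2$.*

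*The limits in (a) and (b) already apply to the difference in means in the running example.*

Part (a) and Theorem 2 determine the best cutoff for independent blocks within a factor $e/2<1.36$:

$$\frac{\alpha^\delta}e\le c^{ind}(\alpha,\delta)\le\frac{\alpha^\delta}2.$$

Part (b) and Theorem 1 show that, for fixed $\alpha$, both $1/2-c^{net}$ and $1/2-c^{ind}$ have order $\sqrt\delta$ as $\delta\to0$.

Part (c) explains why two theorems are needed. Theorem 1 improves on $\alpha/2$ when $\delta\log(1/\alpha)<\psi(\alpha/2)$. No general improvement is possible once $\delta\log(1/\alpha)$ exceeds a constant multiple of $\log^2(4/\delta)$.

**Table 1: Cutoffs for a 5% Test**

| $\delta$ | Zhong (2024) | Any network (Theorem 1) | Independent blocks (Theorem 2) | Upper limit (Theorem 3) |
|---|---|---|---|---|
| 1 | 0.025 | 0.025 | 0.025 | 0.025 |
| 0.75 | 0.025 | 0.025 | 0.039 | 0.053 |
| 0.5 | 0.025 | 0.025 | 0.105 | 0.112 |
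| 0.25 | 0.025 | 0.025 | 0.209 | 0.237 |
| 0.1 | 0.025 | 0.133 | 0.305 | 0.353 |
| 0.05 | 0.025 | 0.233 | 0.341 | 0.397 |
| 0.01 | 0.025 | 0.378 | 0.429 | 0.454 |

**Notes:** Valid cutoffs are rounded down and upper limits are rounded up. The Theorem 1 column solves $\psi(t)=\delta\log20$ when this improves on $0.025$.

## 4 Power Comparison

Consider a sequence of experiments testing the distance hypothesis with the difference in means. Let

$$N_1=\sum_{i\in\mathcal U}q_i,\qquad N_2=\sum_{i\in\mathcal U}q_i^2>0.$$

These are the expected numbers of analyzed units imputable under one assignment and under two. Suppose

$$Y_i(d)=\xi_i+\tau v_i(d)+\gamma_i(d),\qquad i\in\mathcal U,\quad\tau\ge0.\tag{4}$$

The $\xi_i$ are independent standard normal variables, drawn independently of the assignments. Each $\gamma_i$ is a fixed function that vanishes on $\mathcal D_i(\epsilon_s)$, so direct and short-range effects are arbitrary. Power is averaged over $\xi$ and $D^{obs}$.

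Let $n_{ab}$ count the units of $\mathcal U\cap\mathbb I(D^{obs})\cap\mathbb I(D)$ with $v_i(D^{obs})=a$ and $v_i(D)=b$.

**Assumption 1 (Overlap).** There is a constant $\eta>0$ such that, eventually along the sequence, $\Pr(\min\{n_{10},n_{01}\}\ge\eta N_2)\ge\eta$.

**Theorem 4.** *Assume (4), and fix $\alpha\in(0,1)$. Let $\delta$ bound both $\max_{i\in\mathcal U}q_i$ and the revealment of the window in Proposition 1, and suppose $\delta\to0$.*

*(a) If Assumption 1 holds and $\tau^2N_2/\delta\to\infty$, the power of rule (2) tends to one.*

*(b) If $\tau^2N_2\to0$, then $\Pr(p\le t)\to0$ for every fixed $t<1/2$.*

*(c) If $\tau^2N_1\to0$, every level-$\alpha$ test based on $D^{obs}$ and the outcomes in $\mathcal U$ has power at most $\alpha+o(1)$.*

Part (b) covers the original PIRT. For $\alpha<1/4$ it also covers the unadjusted cutoff $\alpha$, random cutoffs in $[0,2\alpha]$, and Zhong's minimization-based test, whose *p*-value is at least $p$. Under Assumption 1, when $\delta/N_2\ll\tau^2\ll1/N_2$, all these tests have vanishing power and rule (2) is consistent. If also $q_i=q$ and $\delta=O(q)$, parts (a) and (c) show that rule (2) has the optimal detection rate.

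**Running Example Continued.** Take $\pi=1/2$, $q\to0$ and $nq^2\to\infty$. Both $n_{10}$ and $n_{01}$ are Binomial$(n,q^2/4)$, so Assumption 1 holds. With $q=n^{-1/3}$, the original test needs an effect of order at least $n^{-1/6}$. Rule (2) detects every effect of larger order than $n^{-1/3}$, which is optimal.

**A Connected Network.** Place $N$ units on a cycle, analyze all of them, and use Bernoulli($\pi$) treatment with fixed $\pi\in(0,1)$. Let $\epsilon_s=r\to\infty$ and $\epsilon_c=r+1$. Then $q=(1-\pi)^{2r+1}$, and Proposition 1 allows $\delta=(2r+3)q$.

Suppose $Nq^2\to\infty$. The counts $n_{10}$ and $n_{01}$ have mean $Nq^2(1-\pi)^2\{1-(1-\pi)^2\}$. Two units at distance $h\le2r+2$ are both counted with probability at most $q^2(1-\pi)^{2\min(h,2r+1)}$, and more distant units are independent. The variances are therefore $O(Nq^2)$, and Assumption 1 follows from Chebyshev's inequality. Rule (2) detects $\tau\gg\sqrt{\log(1/q)/(Nq)}$, within a factor $\sqrt{\log(1/q)}$ of the optimum.

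## 5 Conclusion

The null distribution of the PIRT *p*-value depends on how much of the assignment each comparison reads. Using this dependence raises the finite-sample cutoff from $\alpha/2$ to order $\alpha^\delta$ for independent blocks. On general networks it raises the cutoff toward $1/2$ as $\delta\to0$.

Revealment is a maximum, so one region that is always read makes $\delta=1$ unless it is left out of $\mathcal U$. It would be useful to know which statistics allow an average in its place. In addition, the example behind Theorem 3(c) is not a local statistic for a distance hypothesis. I do not know whether such statistics satisfy a bound of the form $(Ct)^{c/\delta}$ on every network.

## References

Angelopoulos, A. N., R. F. Barber, and S. Bates (2024): "Theoretical Foundations of Conformal Prediction," arXiv:2411.11824.

Aronow, P. M. (2012): "A General Method for Detecting Interference between Units in Randomized Experiments," *Sociological Methods & Research*, 41, 3–16.

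Athey, S., D. Eckles, and G. W. Imbens (2018): "Exact *p*-Values for Network Interference," *Journal of the American Statistical Association*, 113, 230–240.

Barber, R. F., E. J. Candès, A. Ramdas, and R. J. Tibshirani (2021): "Predictive Inference with the Jackknife+," *Annals of Statistics*, 49, 486–507.

Barber, R. F., and A. Ramdas (2026): "Monte Carlo Testing: Non-asymptotic Guarantees without Joint Exchangeability," arXiv:2607.23010.

Barthe, F., D. Cordero-Erausquin, M. Ledoux, and B. Maurey (2011): "Correlation and Brascamp–Lieb Inequalities for Markov Semigroups," *International Mathematics Research Notices*, 2177–2216.

Basse, G., A. Feller, and P. Toulis (2019): "Randomization Tests of Causal Effects under Interference," *Biometrika*, 106, 487–494.

Carlen, E., E. H. Lieb, and M. Loss (2006): "An Inequality of Hadamard Type for Permanents," *Methods and Applications of Analysis*, 13, 1–17.

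Chung, F. R. K., R. L. Graham, P. Frankl, and J. B. Shearer (1986): "Some Intersection Theorems for Ordered Sets and Graphs," *Journal of Combinatorial Theory A*, 43, 23–37.

Finner, H. (1992): "A Generalization of Hölder's Inequality and Some Probability Inequalities," *Annals of Probability*, 20, 1893–1901.

Gasparin, M. (2026): "Jackknife+: New Insights, Extensions and Merging," arXiv:2612.13491.

Gavinsky, D., S. Lovett, M. Saks, and S. Srinivasan (2015): "A Tail Bound for Read-$k$ Families of Functions," *Random Structures & Algorithms*, 47, 99–108.

Guan, L. (2023): "A Conformal Test of Linear Models via Permutation-Augmented Regressions," arXiv:2309.05482.

Hoeffding, W. (1963): "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

Liu, J., A. M. Shaikh, and L. Zhong (2026): "Randomization Tests in Randomized Saturation Designs," arXiv:2607.04257.

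Liu, J., and L. Zhong (2026): "Randomization Tests in Switchback Experiments," arXiv:2602.23257.

Maurer, A. (2022): "Exponential Finite Sample Bounds for Incomplete U-Statistics," arXiv:2207.03136.

Puelz, D., G. Basse, A. Feller, and P. Toulis (2022): "A Graph-Theoretic Approach to Randomization Tests of Causal Effects under General Interference," *Journal of the Royal Statistical Society B*, 84, 174–204.

Rubin-Delanchy, P., N. A. Heard, and D. J. Lawson (2019): "Meta-Analysis of Mid-*p*-Values: Some New Results Based on the Convex Order," *Journal of the American Statistical Association*, 114, 1105–1112.

Schramm, O., and J. E. Steif (2010): "Quantitative Noise Sensitivity and Exceptional Times for Percolation," *Annals of Mathematics*, 171, 619–672.

Wang, R. (2024): "Testing with $p^*$-Values: Between *p*-Values, Mid *p*-Values, and *e*-Values," *Bernoulli*, 30, 1313–1346.

Zhong, L. (2024): "Unconditional Randomization Tests for Interference," arXiv:2409.09243, version of July 2025.

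## Appendix A: Proof of the Theorems

The following inequality is known (Finner, 1992; Carlen et al., 2006; Barthe et al., 2011). I include the semigroup proof of Barthe et al. in the form needed here.

**Lemma A.1.** *Let $X$ have a distribution as in Definition 2. Let $g_k\ge0$ be finitely many functions, where $g_k$ depends only on the labels in $S_k$. If weights $a_k>0$ satisfy $\sum_{k:S_k\cap M\ne\emptyset}a_k\le1$ for every move $M$, then*

$$\mathbb E\prod_k g_k(X)^{a_k}\le\prod_k\{\mathbb Eg_k(X)\}^{a_k}.$$

**Proof of Lemma A.1.** By continuity, assume $g_k>0$. Let $K_M$ be the Markov operator that redraws the label if $M$ is a single block and swaps the labels if $M$ is a pair. The generator $L=\sum_M(K_M-\mathrm{Id})$ is irreducible on the support of $P$ and has stationary law $P$.

If $g$ depends only on $x_S$, so does $Lg$. This is immediate for redraws and for swaps entirely inside or outside $S$. For $b\in S$, the sum over swaps with blocks $b'\notin S$ uses the outside labels of that stratum only through their multiset, which $x_S$ determines.

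Thus $g_{k,u}=e^{uL}g_k$ is a positive function of $x_{S_k}$. Put $\Pi_u=\prod_kg_{k,u}^{a_k}$. Suppose $y$ results from $x$ by the move $M$, and let $r_k=g_{k,u}(y)/g_{k,u}(x)$. Then $r_k=1$ unless $S_k$ meets $M$. The remaining weights sum to at most one, so the arithmetic–geometric mean inequality gives

$$\frac{\Pi_u(y)}{\Pi_u(x)}-1\le\sum_ka_k(r_k-1).$$

Averaging over $y$ and summing over moves yields $L\Pi_u\le\partial_u\Pi_u$. Since $\mathbb EL\Pi_u=0$, the mean $\mathbb E\Pi_u$ is nondecreasing in $u$. Its limit as $u\to\infty$ is $\prod_k(\mathbb Eg_k)^{a_k}$. ∎

Suppose $h(\cdot,d')$ depends only on the labels in $S(d')$. Apply the lemma with $g_{d'}=e^{h(\cdot,d')}$ and $a_{d'}=P(d')/\delta$, and then apply Jensen's inequality. This gives

$$\mathbb E\exp\big\{\delta^{-1}\,\mathbb E[h(D^{obs},D)\mid D^{obs}]\big\}\le\big\{\mathbb Ee^{h(D^{obs},D)}\big\}^{1/\delta}.\tag{A.1}$$

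I also use the following consequence of Jensen's inequality:

$$Z\ge0,\quad\mathbb EZ\le1,\quad\Pr(A)=w>0\quad\Longrightarrow\quad\mathbb E[\log Z\mid A]\le\log(1/w).\tag{A.2}$$

**Proof of Proposition 1.** Fix $d'$. The labels of $d$ in the stated set determine $d_{W_i}$ for each $i\in\mathcal U\cap\mathbb I(d')$. Since $\epsilon_s\le\epsilon_c$, they determine $J$. Under $H_0$, the outcomes on $J$ are fixed numbers. Both statistics in Definition 1 are therefore determined. The revealment bounds follow from a union bound over $i$ and over the one or two blocks in a move. ∎

The same argument applies whenever $Y_i(d)$, for $d\in\mathcal D_i(\epsilon_s)$, depends only on $d_{W_i}$. This includes model (4) with $\xi$ held fixed.

**Proof of Theorem 1.** Let $A$ be a set of assignments with probability $w$. By (1) and symmetry,

$$\mathbb E[p\,1_A(D^{obs})]\ge\mathbb E[H(D^{obs},D)1_A(D^{obs})1_A(D)]=w^2/2.\tag{A.3}$$

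Taking $A=\{p\le t\}$ gives $w\le2t$. This is Zhong's argument.

Next, $H\in[0,1]$ has mean $1/2$. Hence $\mathbb Ee^{\lambda H}\le e^{\Lambda(\lambda)}$, where $\Lambda(\lambda)=\log\{(1+e^\lambda)/2\}$. By (A.1),

$$\mathbb E\exp\{(\lambda p-\Lambda(\lambda))/\delta\}\le1\qquad\text{for all }\lambda\in\mathbb R.\tag{A.4}$$

The convex conjugate of $\Lambda$ is $\psi$. For $t<1/2$ the supremum defining it may be taken over $\lambda\le0$, so Markov's inequality gives $\Pr(p\le t)\le e^{-\psi(t)/\delta}$. Rule (2) follows from the first term of the expansion

$$\psi(t)=\sum_{j\ge1}\frac{(2t-1)^{2j}}{2j(2j-1)}.\tag{A.5}$$

Now consider $\hat p$. Given $D^{obs}$, the $R$ comparisons are independent, lie in $[0,1]$ and have mean $p$. Together with (A.4), this shows that for all real $\lambda,\nu$,

$$Z=\exp\Big\{\frac{\lambda p-\Lambda(\lambda)}\delta+R\big[\nu\hat p-\log(1-p+pe^\nu)\big]\Big\}$$

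has mean at most one. Let $A=\{\hat p\le t\}$ have probability $w>0$. Put $a=\mathbb E[\hat p\mid A]\le t$ and $z=\mathbb E[p\mid A]$. Since $H(d,d)=1/2$, we have $0<z<1$.

Apply (A.2), use the concavity of $\log(1-p+pe^\nu)$ in $p$, and maximize over $\lambda$ and $\nu$. The result is

$$\log(1/w)\ge\psi(z)/\delta+R\,\mathrm{kl}(a,z),\tag{A.6}$$

where $\mathrm{kl}(a,z)=\psi(a)-\psi(z)-\psi'(z)(a-z)$ is the relative entropy of Bernoulli($a$) with respect to Bernoulli($z$).

By (A.5), $\sqrt\psi$ is the $\ell^2$ norm of a sequence of nonnegative convex functions, so it is convex. Therefore

$$\psi'(z)(a-z)\le2\sqrt{\psi(z)}\,\big(\sqrt{\psi(a)}-\sqrt{\psi(z)}\big),$$

which gives $\mathrm{kl}(a,z)\ge(\sqrt{\psi(a)}-\sqrt{\psi(z)})^2$. By the Cauchy–Schwarz inequality and (A.6),

$$\psi(t)\le\psi(a)\le\big(\sqrt{\psi(z)}+\sqrt{\mathrm{kl}(a,z)}\big)^2\le(\delta+1/R)\log(1/w).\qquad∎$$

**Proof of Theorem 2.** In Steps 1–4, condition on the set $B$ of blocks open under $D^{obs}$. The labels $(X_b)_{b\in B}$ remain independent, each conditioned to be open. The bounds obtained will not depend on $B$.

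*Step 1: Decomposition.* Let $\rho$ be the law of the subset of $B$ that is open under $D$. It includes each $b\in B$ independently, with probability $\rho_b=\Pr(X'_b\in O_b)\le\delta$.

For $\rho(C)>0$, let $H_C(x_C,x'_C)$ be the comparison when the common open set is $C$. It satisfies (1). Let $X'_C$ be an independent copy of $X_C$, and put $p_C=\mathbb E[H_C(X_C,X'_C)\mid X_C]$. Given its open set, the reference assignment has exactly the law of $X'_C$ on $C$. Hence

$$p=\sum_C\rho(C)\,p_C.$$

*Step 2: Reduction to one dimension.* Let $A=\{p\le t\}$ have probability $w>0$. Put $f=1_A/w$ and $f_C=\mathbb E[f\mid X_C]$. Let $f_C^*$ be the nonincreasing function on $[0,1]$ that has the same distribution as $f_C$. By (1) and symmetry,

$$\mathbb E[f_Cp_C]\ge\tfrac12\,\mathbb E\min\{f_C(X_C),f_C(X'_C)\}=\int_0^1uf_C^*(u)\,du.$$

The equality holds because the larger of two independent uniform variables has density $2u$.

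Lemma A.1 gives $\mathbb E\prod_Cf_C^{\rho(C)/\delta}\le1$. Since $\mathbb E[\log f_C\mid A]=\mathbb E[f_C\log f_C]$, (A.2) gives

$$\sum_C\rho(C)\,\mathbb E[f_C\log f_C]\le\delta\log(1/w).$$

By convexity of $x\log x$, the probability density $g=\sum_C\rho(C)f_C^*$ on $[0,1]$ therefore satisfies

$$g\le1/w,\qquad\int g\log g\le\delta\log(1/w),\qquad\int ug(u)\,du\le\mathbb E[fp]\le t.$$

For any bounded function $h$, nonnegativity of the relative entropy of $g$ with respect to the density proportional to $e^{-h}$ now gives

$$\int hg\ge\delta\log w-\log\int_0^1e^{-h}.\tag{A.7}$$

*Step 3: The cutoffs $c_1$ and $c_3$.* Take $h(u)=u/\ell$ with $\ell=w^\delta/e$. Then $\int e^{-h}\le\ell$, and (A.7) gives $t\ge w^\delta/e$. This is the first bound in (3).

Next suppose $\beta_w=(1-\delta)\log(1/w)<1$. Put $a=(1-\beta_w)w$ and $\ell=\beta_ww$. If $\beta_w>0$, take $h(u)=(u-a)_+/\ell$. Then $\int e^{-h}\le a+\ell=w$, so (A.7) gives

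$$\int(u-a)_+\,g(u)\,du\ge\beta_w^2w.$$

This is trivially true if $\beta_w=0$. The bound $g\le1/w$ gives $\int(a-u)_+g(u)\,du\le a^2/(2w)$. Since $u=a-(a-u)_++(u-a)_+$,

$$t\ge a-\frac{a^2}{2w}+\beta_w^2w=\frac w2(1+\beta_w^2).$$

Thus $t\ge c_1(w)$ in all cases.

Finally take $h(u)=\lambda u$ with $\lambda>0$. The inequality $\sinh x\le xe^{x^2/6}$ gives $\int_0^1e^{-\lambda u}du\le e^{-\lambda/2+\lambda^2/24}$. Hence

$$t\ge\frac12-\frac\lambda{24}-\frac{\delta\log(1/w)}\lambda,$$

and maximizing over $\lambda$ gives $t\ge c_3(w)$.

Both $c_1$ and $c_3$ are continuous and strictly increasing on $(0,1]$. In particular, the first branch of $c_1$ has derivative $(1-\beta_w)^2/2+\delta\beta_w>0$. Taking $t=c_1(\alpha)$ or $t=c_3(\alpha)$ therefore forces $w\le\alpha$.

*Step 4: The cutoff $c_2$.* Let $U,U_1,U_2,\dots$ be independent uniform variables on $[0,1]$. Inequality (A.3) applies to each $p_C$. For real $u$ and $w'=\Pr(p_C<u)$, it gives

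$$\mathbb E(u-p_C)_+\le uw'-w'^2/2\le\mathbb E(u-U)_+.\tag{A.8}$$

Independently for each $b\in B$, assign each of $m$ colors with probability $\rho_b$, and no color with probability $1-m\rho_b\ge0$. The color classes $C_1,\dots,C_m$ are disjoint and each has law $\rho$. Thus $p$ is the average of $m^{-1}\sum_jp_{C_j}$ over colorings.

Given the coloring, the $p_{C_j}$ are independent. Apply Jensen's inequality, and then use (A.8) to replace them by uniform variables one at a time. For $s>0$,

$$\mathbb E(s-p)_+\le\mathbb E\Big(s-\frac1m\sum_{j=1}^mU_j\Big)_+\le\int_0^s\frac{(mu)^m}{m!}\,du=\frac{m^ms^{m+1}}{(m+1)!}.$$

The second inequality uses the volume of a simplex. Now $\Pr(p\le t)\le\mathbb E(s-p)_+/(s-t)$ for $s>t$. Choosing $s=(m+1)t/m$ gives the second bound in (3), and hence the cutoff $c_2$.

*Step 5: Simulation.* Write either bound in (3) as $Kt^\kappa$, where $\kappa\le k_0=\lceil1/\delta\rceil$. We may assume $t<1$. Let $k<R$ be the largest integer with $(k+k_0)/(R+k_0)\le t$. If $k<0$, there is nothing to prove.

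Given $p$, the count $R_0$ is Binomial$(R,p)$. So $\Pr(R_0\le k)=\Pr(p<V)$, where $V$ is the $(k+1)$th smallest of $R$ independent uniform variables. Consequently,

$$\Pr(R_0\le k)\le K\,\mathbb EV^\kappa\le K(\mathbb EV^{k_0})^{\kappa/k_0}=K\Big(\prod_{j=1}^{k_0}\frac{k+j}{R+j}\Big)^{\kappa/k_0}\le Kt^\kappa.\qquad∎$$

**Proof of Theorem 3.** Parts (a) and (b) use the running example with the difference in means, $q=\delta$ and $n\to\infty$.

*(a)* Fix $t>\alpha^q/2$. Choose $\lambda>0$ such that $e^{-\lambda}>\alpha$ and $e^{-\lambda q}/2<t$, and set $\pi=1-\lambda/(nq)$. Let $A$ be the event that no pair is entirely untreated under $D^{obs}$. Then $\Pr(A)=(1-\lambda/n)^n\to e^{-\lambda}$.

On $A$ there are no observed controls, so $T(Y,D^{obs},D)=\infty$. Thus $H$ equals $1/2$ if $T(Y,D,D^{obs})=\infty$ and equals $0$ otherwise. Let $n_0$ be the number of surveyed segments untreated under $D^{obs}$. Under $D$, each of them is a control with probability $\lambda/n$ and a neighbor with probability $q-\lambda/n$. Hence, on $A$,

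$$p\le\tfrac12\big\{(1-\lambda/n)^{n_0}+(1-q+\lambda/n)^{n_0}\big\}.$$

Since $n_0/n\to q$ in probability, the right side converges in probability to $e^{-\lambda q}/2<t$. Therefore $\liminf\Pr(p\le t)\ge e^{-\lambda}>\alpha$.

*(b)* Take $\pi=1/2$, $n$ even, and untreated outcomes $y_i=(-1)^i$. Let $a_i$ indicate that surveyed segment $i$ is untreated under $D^{obs}$. Let $s_i=1$ if its partner is treated and $s_i=-1$ otherwise. Primes refer to $D$.

Under the joint law, each of the four comparison groups has size $nq^2/2+O_P(\sqrt n)$. Its outcome sum has mean zero and is $O_P(\sqrt n)$. Therefore

$$\frac{q^2\sqrt n}2\big\{T(Y,D^{obs},D)-T(Y,D,D^{obs})\big\}=\frac1{\sqrt n}\sum_ia_ia'_iy_i(s_i-s'_i)+o_P(1).$$

Given $D^{obs}$, the main term is a sum of independent variables bounded by $2/\sqrt n$. Its conditional mean is $q^{3/2}Z_n$, where $Z_n=(nq)^{-1/2}\sum_ia_iy_is_i$ converges in law to $N(0,1)$. Its conditional variance is $q(2-q)\sum_ia_i/n$, which converges in probability to $q^2(2-q)$.

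By Markov's inequality, the remainder is also negligible conditionally, in probability. The Berry–Esseen theorem gives

$$p=\Phi\big(-\sqrt{q/(2-q)}\,Z_n\big)+o_P(1).$$

Every cutoff above the one stated in (b) thus has limiting size greater than $\alpha$.

*(c)* Theorem 1 gives $c^{net}\ge\alpha/2$. Fix $t>\alpha/2$, and choose $w$ with $\alpha<w<\min\{2t,(\delta/4)^k\}$. Take independent blocks $0,1,\dots,k$. Block $0$ has label $1$ with probability $w(\delta/4)^{-k}$ and label $0$ otherwise. Each other block has labels $+,-,0$ with probabilities $\delta/4,\delta/4,1-\delta/2$. Define

$$A=\{x_0=1,\ x_1=\dots=x_k=+\},\qquad A^*=\{x_b\ne-\text{ for all }b\ge1\}.$$

Then $A\subset A^*$, $\Pr(A)=w$ and $\Pr(A^*)\le e^{-k\delta/4}\le\delta/2$.

If $d,d'\in A^*$, set $T(Y,d,d')=1_A(d)-1_A(d')$. Otherwise set

$$T(Y,d,d')=\#\{b:x_b=+,\ x'_b=-\}-\#\{b:x_b=-,\ x'_b=+\}.$$

This statistic changes sign when $d$ and $d'$ are exchanged. It does not use outcomes, so it is pairwise imputable.

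A window is given by all blocks when $d'\in A^*$, and by $\{b\ge1:x'_b\ne0\}$ otherwise. Its revealment is at most $\delta/2+\delta/2$. An assignment in $A$ ties with every assignment in $A$ and beats every other assignment. Hence $p=w/2<t$ on $A$, and $\Pr(p\le t)\ge w>\alpha$. ∎

**Proof of Theorem 4.** Put $\theta=\mathbb Ep$ and $\theta(\xi)=\mathbb E[p\mid\xi]$.

*Step 1: Concentration.* For fixed $\xi$, (A.1) applies by the remark after the proof of Proposition 1. Take $h=\lambda(H-\theta(\xi))$. Hoeffding's lemma gives

$$\mathbb E\big[e^{\lambda(p-\theta(\xi))/\delta}\mid\xi\big]\le e^{\lambda^2/(8\delta)}.$$

Expanding at $\lambda=0$ shows that $\operatorname{Var}(p\mid\xi)\le\delta/4$.

Next write $\theta(\xi)=\sum_{d'}P(d')g_{d'}(\xi)$, where $g_{d'}=\mathbb E[H(D^{obs},d')\mid\xi]\in[0,1]$. This function depends only on the $\xi_i$ with $i\in\mathcal U\cap\mathbb I(d')$. In its orthogonal Hoeffding decomposition, the component $g_{d',K}$ therefore vanishes unless $K\subset\mathcal U\cap\mathbb I(d')$. For nonempty $K$, that inclusion has probability at most $\delta$. The Cauchy–Schwarz inequality gives

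$$\operatorname{Var}\theta(\xi)=\sum_{K\ne\emptyset}\Big\|\sum_{d'}P(d')g_{d',K}\Big\|_2^2\le\delta\sum_{d'}P(d')\operatorname{Var}(g_{d'})\le\delta/4.$$

Thus $\operatorname{Var}(p)\le\delta/2$, and $p=\theta+O_P(\sqrt\delta)$.

*Step 2: The mean.* The event that at least one of the two statistics is infinite is symmetric in $(D^{obs},D)$. On that event $H$ does not depend on outcomes and satisfies (1), so its conditional mean is $1/2$.

Otherwise, write the two differences in means as $\langle\omega,Y_J\rangle$ and $\langle\omega',Y_J\rangle$, with groups formed by $D^{obs}$ and $D$ respectively. Let $v=(v_i(D^{obs}))_{i\in J}$, so that $Y_J=\xi_J+\tau v$. Direct calculation gives

$$\langle v,\omega-\omega'\rangle=\frac{n_{01}}{n_{01}+n_{11}}+\frac{n_{10}}{n_{00}+n_{10}}\ge\frac{n_{01}+n_{10}}{|J|}.$$

Put $s=\langle v,\omega-\omega'\rangle/\|\omega-\omega'\|$, and set $s=0$ if $\omega=\omega'$ or a statistic is infinite. Then $0\le s\le\sqrt{|J|}$. Integrating over $\xi$ gives

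$$\tfrac12-\theta=\mathbb E\big[\Phi(\tau s)-\tfrac12\big].\tag{A.9}$$

*Step 3: Part (a).* Since $\mathbb E|J|=N_2$, Assumption 1 and Markov's inequality show that, with probability at least $\eta/2$,

$$\min\{n_{10},n_{01}\}\ge\eta N_2\quad\text{and}\quad|J|\le2N_2/\eta.$$

On this event all four comparison groups have at least $\eta N_2$ members. Hence $\|\omega\|^2$ and $\|\omega'\|^2$ are at most $2/(\eta N_2)$, while $\langle v,\omega-\omega'\rangle\ge\eta^2$. It follows that $s\ge\eta^2\sqrt{\eta N_2/8}$.

By (A.9), $1/2-\theta\ge c_\eta\min\{1,\tau\sqrt{N_2}\}$ for a constant $c_\eta>0$. Therefore $(1/2-\theta)/\sqrt\delta\to\infty$. The cutoff in (2) is at least $1/2-O(\sqrt\delta)$, so Step 1 proves (a).

*Step 4: Parts (b) and (c).* By (A.9), $0\le1/2-\theta\le\tau\,\mathbb E\sqrt{|J|}\le\tau\sqrt{N_2}$. If this bound tends to zero, Step 1 gives $p\to1/2$ in probability. This proves (b).

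When $\tau=0$, the null holds on $\mathcal U$ for every $\xi$, so a level-$\alpha$ test rejects with probability at most $\alpha$. Given $D^{obs}$, the alternative shifts the Gaussian outcome vector by $\tau(v_i(D^{obs}))_{i\in\mathcal U}$. The relative entropy between the two laws of the data is

$$\frac{\tau^2}2\,\mathbb E\sum_{i\in\mathcal U}v_i(D^{obs})\le\frac{\tau^2N_1}2.$$

By Pinsker's inequality, the power is at most $\alpha+\tau\sqrt{N_1}/2$. This proves (c). ∎
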